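# Overrelaxation in Two-Step Modulus-Based Synchronous Multisplitting Methods for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang proved that the symmetric modulus-based multisplitting SOR method converges for an $H_+$-matrix $A=D-B$ when $0<\alpha<1/\rho(D^{-1}|B|)$. We consider symmetric $A$ with positive diagonal $D$ and $\rho(D^{-1}B)\le\rho<1$. For the parameter matrix $\Omega=D$ and full forward and backward sweeps, we prove global linear convergence when
$$0<\alpha<\alpha_*(\rho)=\big(\sqrt{1+\rho}+\sqrt{1-\rho}\big)/\rho .$$
This bound exceeds $\sqrt2/\rho$, and we show that it is the best possible for this class. Convergence follows from a theorem for arbitrary weights and multisplittings close enough to a transposed pair of splittings. For symmetric $H_+$-matrices, every $\alpha<\alpha_*(\rho(D^{-1}|B|))$ remains admissible for compatible multisplittings with a sufficient overlap, whose depth does not depend on the dimension or on the number of processors. For general $H_+$-matrices we enlarge the range of the second AOR parameter under Zhang's hypotheses.

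*Mathematics subject classification:* 65F10, 68W10, 90C33.

*Key words:* Linear complementarity problem, Modulus-based method, Matrix multisplitting, Overrelaxation, Discrete Hilbert transform.

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0;$$
see [3] for its theory and applications. Bai [1] introduced the modulus-based matrix splitting methods for this problem. A two-step version was given in [14] and a parallel version in [2]. Zhang [15] combined them into the *two-step modulus-based synchronous multisplitting* (**TMSM**) method, with the relaxed variants SMSMAOR and SMSMSOR.

Write $D=\operatorname{diag}(A)$, $B=D-A$ and $\bar\rho=\rho(D^{-1}|B|)$. Theorems 4.3 and 4.4 of [15] assume an $H_+$-matrix, compatible splittings and $\Omega\ge D$, and give the domain $0<\beta\le\alpha<1/\bar\rho$ for SMSMAOR. For the one-sweep method with arbitrary compatible triangular multisplittings, Cvetković and Kostić [5] obtained the domain
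$$\max\{\alpha,\beta\}\,\bar\rho<\min\{1,\alpha\};\tag{1.1}$$
see also [4]. Zheng and Vong [16] and Fang, Fu and Gu [6] weakened the conditions on the splittings and on $\Omega$ for two-step methods with $H_+$-matrices. A recent survey is [7].

To our knowledge, the general bound on $\alpha$ for the standard choice $\Omega=D$ has remained $1/\bar\rho$. It leaves almost no room for overrelaxation when $\bar\rho$ is near 1, and it excludes all the optimal parameters found experimentally in [15]. The energy argument for projected SOR [9] does not apply directly, because the modulus iteration also couples the negative parts of the iterates.

We analyse the two sweeps together and obtain the following results.

- For symmetric positive definite $A$, TMSM converges if a matrix inequality holds and the multisplittings are close enough to a transposed pair (Theorem 4.1). No $H$-matrix property is needed.
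- For symmetric $A$ with $\rho(D^{-1}B)\le\rho<1$, $\Omega=D$ and full sweeps, SMSMSOR converges when $\alpha<\alpha_*(\rho)$. Explicit conditions also cover overlapping and nonoverlapping multisplittings, AOR, and $\Omega=\theta D$ with $\theta\ge1$ (Theorem 4.2).
- For every $\alpha>\alpha_*(\rho)$, that method fails on some problem of the same class (Theorem 4.3).
- Under the hypotheses of [15], the bound on $\beta$ in (1.1) can be multiplied by $2/(1+\max\{1,\alpha\}\bar\rho)>1$ (Theorem 4.4).

Our main argument uses multiplier inequalities of the Popov and Zames–Falb types [13] and the homotopy idea of Megretski and Rantzer [10]; see [8] for such tools in optimization. The additional observation is that a discrete Hilbert transform in the iteration index removes the skew-symmetric part of the splitting when the sweeps alternate. For linear systems, a gain from symmetric sweeps was determined exactly by Neumaier and Varga [11]. Our counterexample uses the logarithmic growth of triangular truncation, which Oswald [12] exploited for linear SOR.

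Section 2 collects the tools and Section 3 describes the method. The theorems are proved in Section 4 and applied in Section 5. Section 6 contains some final remarks.

## 2. Notations and Preliminaries

The symbols $\le$ and $|\cdot|$ act entrywise, $\preceq$ is the semidefinite order, $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(\cdot)$ is the spectral radius. We put $x_+=\max\{x,0\}$ and $x_-=x-x_+$. A matrix $A$ with positive diagonal is an $H_+$-matrix exactly when $\bar\rho<1$.

Throughout, $A$ is symmetric positive definite or an $H_+$-matrix, so LCP$(q,A)$ has a unique solution $z_*$ [3]. We multiply $A$, $\Omega$ and all splitting matrices on both sides by $D^{-1/2}$, the iterates by $D^{1/2}$, and $q$ by $D^{-1/2}$. This preserves the iteration, so **we assume from now on that $D=I$**. We write $B=L+U$, with $L$ strictly lower and $U$ strictly upper triangular.

For a positive diagonal matrix $\Omega$ and $\gamma>0$, let
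$$G(x)=(A+\Omega)x+(A-\Omega)|x|+\gamma q=2(Ax_++\Omega x_-)+\gamma q .$$

**Lemma 2.1** ([1]). *The vector $x_*=\frac\gamma2\big(z_*-\Omega^{-1}(Az_*+q)\big)$ satisfies $G(x_*)=0$ and $z_*=2(x_*)_+/\gamma$.*

The next lemma is a form of the homotopy argument in [10].

**Lemma 2.2.** *Let the maps $\Psi_\lambda:\mathbb R^n\to\mathbb R^n$, $a\le\lambda\le b$, fix the origin. Suppose that there are constants $c_1$ and $c_2>1$ such that, for all $\lambda,\lambda',e,e',N$,*
$$\|\Psi_\lambda(e)-\Psi_{\lambda'}(e')\|\le c_1\big(\|e-e'\|+|\lambda-\lambda'|\,\|e\|\big),\tag{2.1}$$
$$\sum_{m=0}^N\|\Psi_\lambda^m(e)\|^2\le c_2\big(\|e\|^2+\|\Psi_\lambda^N(e)\|^2\big).\tag{2.2}$$
*If all orbits of $\Psi_b$ tend to zero, then $\|\Psi_\lambda^m(e)\|^2\le c_2(1-1/c_2)^m\|e\|^2$ for all $\lambda,e,m$.*

*Proof.* Call $\lambda$ good if all orbits of $\Psi_\lambda$ tend to zero. For a good $\lambda$, (2.2) shows that the tails $R_m=\sum_{j\ge m}\|\Psi_\lambda^j(e)\|^2$ satisfy $R_m\le c_2(R_m-R_{m+1})$. This gives the asserted estimate. Hence there is one $N$ with $\|\Psi_\lambda^N(e)\|\le\|e\|/4$ for all good $\lambda$.

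By (2.1), $\|\Psi_\lambda^N(e)-\Psi_{\lambda'}^N(e)\|\le c_3|\lambda-\lambda'|\|e\|$, where $c_3$ depends only on $c_1$ and $N$. So every parameter within $1/(4c_3)$ of a good one is good. As $b$ is good, all are. □

For square-summable sequences $u=(u_t)_{t\in\mathbb Z}$ in $\mathbb R^n$, put $\langle u,v\rangle=\sum_tu_t^Tv_t$, $\|u\|^2=\langle u,u\rangle$, and
$$(\Delta u)_t=u_{t+1}-u_t,\quad \tilde u_t=u_{t+1}+u_t,\quad(\mathcal Eu)_t=(-1)^tu_t,\quad (Hu)_t=\frac2\pi\sum_{j\text{ odd}}\frac{u_{t-j}}j .$$
The discrete Hilbert transform $H$ has Fourier multiplier $-i\operatorname{sign}\vartheta$ on $(-\pi,\pi)$. For $0\le\varphi<\pi/2$ let
$$Y=\cos\varphi\,I+\sin\varphi\,H,\qquad [u,v]=\langle H\Delta u,\tilde v\rangle .$$
Then $H$ is skew-adjoint and $Y$ is an isometry. Telescoping gives $\langle\Delta u,\tilde v\rangle=-\langle\tilde u,\Delta v\rangle$.

**Lemma 2.3.** *The following statements hold.*

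(i) *If $X$ is a symmetric matrix and $K$ a skew-symmetric matrix, then $\langle Yu,Xu\rangle=\cos\varphi\langle u,Xu\rangle$ and $\langle Yu,\mathcal EKu\rangle=0$.*

(ii) *The form $[\cdot,\cdot]$ is symmetric and positive semidefinite, and $|\langle Y\Delta u,\tilde v\rangle|^2\le[u,u][v,v]$.*

(iii) *Let $e$ be finitely supported, $p_t=(x_*+e_t)_+-(x_*)_+$ and $v=e-p$. For every diagonal matrix $X$,*
$$[p,|X|v]\ge0,\qquad|\langle\Delta p,X\tilde v\rangle|\le\langle\Delta p,|X|\Delta v\rangle .$$

*Proof.* (i) The first identity follows from the skew-adjointness of $H$. Since $H$ contains only odd shifts, $\mathcal EH=-H\mathcal E$. Thus $\mathcal EY$ is self-adjoint. It commutes with $K$, so $\langle\mathcal EYu,Ku\rangle=0$.

(ii) By Parseval's identity, $[u,v]=\frac1{2\pi}\int_{-\pi}^\pi2|\sin\vartheta|\,\hat u^*\hat v\,d\vartheta$. The multiplier of the form $\langle Y\Delta u,\tilde v\rangle$ also has modulus $2|\sin\vartheta|$. Now apply the Cauchy–Schwarz inequality.

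(iii) The Fourier series of $|\sin\vartheta|$ gives
$$[u,v]=\frac4\pi\sum_{j\ge1}\frac1{4j^2-1}\sum_t(u_{t+2j}-u_t)^T(v_{t+2j}-v_t).$$
In each coordinate, $p_t$ and $v_t$ are continuous nondecreasing functions of $e_t$. This proves the first inequality.

For the second, work in one coordinate and put $F(\xi)=\int_0^\xi v\,dp$. Then $F(e_{t+1})-F(e_t)=v_t^\circ\Delta p_t$ for some $v_t^\circ$ between $v_t$ and $v_{t+1}$. Therefore
$$\big|\tilde v_t\Delta p_t-2\big(F(e_{t+1})-F(e_t)\big)\big|\le\Delta p_t\,\Delta v_t .$$
The terms containing $F$ cancel on summing over $t$. □

## 3. The Two-Step Method and Its Defect

Let $A=M_k'-N_k'=M_k''-N_k''$, $k=1,\dots,\ell$, and assume that $Q_k'=(\Omega+M_k')^{-1}$ and $Q_k''=(\Omega+M_k'')^{-1}$ exist. Let $E_k$ be nonnegative diagonal matrices with sum $I$. In terms of $G$, the method of [15] reads as follows.

**Method 3.1** (TMSM). *Given $x^{(0)}$, compute $x^{(m+1)}=\Phi(x^{(m)})$ and $z^{(m+1)}=2x^{(m+1)}_+/\gamma$, where*
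$$y_k=x-Q_k'G(x),\qquad\Phi(x)=\sum_{k=1}^\ell E_k\big(y_k-Q_k''G(y_k)\big).$$

The SMSMAOR method, with $\alpha>0$ and $\beta\ge0$, is the choice
$$M_k'=\mu I-\tau L_k',\qquad M_k''=\mu I-\tau U_k'',\qquad\mu=1/\alpha,\quad\tau=\beta/\alpha,$$
where $L_k'$ is strictly lower and $U_k''$ strictly upper triangular. SMSMSOR is the case $\beta=\alpha$. We use four terms for these multisplittings.

- They are *compatible* if $|L_k'|+|B-L_k'|=|U_k''|+|B-U_k''|=|B|$ for all $k$. This is the hypothesis of [15, Theorem 4.4].
- They have *full sweeps* if $L_k'=L$ and $U_k''=U$ for all $k$. The iteration is then that of [14].
- For symmetric $A$, they have *overlap $j$* if, for each $k$, the rows of $L_k'$ and $U_k''$ equal those of $L$ and $U$ at all indices within distance $j$ of the support of $E_k$, in the graph of $A$.
- They are of *block type* if the $E_k$ have entries 0 and 1, $L_k'=E_kLE_k$ and $U_k''=E_kUE_k$, as in the experiments of [15]. We then put $L_{\rm in}=\sum_kL_k'$, $B_{\rm in}=\sum_kE_kBE_k$ and $B_{\rm out}=B-B_{\rm in}$.

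We compare $\Phi$ with a sequential method. Let $M$ be a matrix such that $P=\Omega+M$ is nonsingular, and put
$$\delta=-P^{-1}G(x),\qquad y=x+\delta,\qquad\Phi_M(x)=y-P^{-T}G(y).\tag{3.1}$$
The *defect* $\eta(M)$ is the least $\eta\ge0$ such that
$$\|P^T(\Phi(x)-\Phi_M(x))\|\le\eta\|\delta\|\quad\text{for all }x .$$
It vanishes if $M_k'=M$ and $M_k''=M^T$ for all $k$. In general it has the following bound, which does not involve $q$.

**Lemma 3.1.** *We have $\eta(M)\le\|P\|\,\|Z_M\|$, where*
$$Z_M=\sum_kE_k|Q_k''|\Big\{\big(|N_k''|+|\Omega-A|\big)|Q_k'||M-M_k'|+|M^T-M_k''||P^{-T}|\big(|M-A|+|\Omega-A|\big)\Big\}.$$

*Proof.* Let $T_k(u)=u-Q_k''G(u)=Q_k''\big(N_k''u+(\Omega-A)|u|-\gamma q\big)$. Then
$$\begin{aligned}
|T_k(y_k)-T_k(y)|&\le|Q_k''|\big(|N_k''|+|\Omega-A|\big)|y_k-y|,\\
y_k-y&=Q_k'(M-M_k')\delta,\\
T_k(y)-\Phi_M(x)&=-Q_k''(M^T-M_k'')P^{-T}G(y),\\
-G(y)&=(M-A)\delta+(\Omega-A)(|y|-|x|).
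\end{aligned}$$
Together these give $|\Phi(x)-\Phi_M(x)|\le Z_M|\delta|$. □

## 4. Convergence Theorems

We say that the method *converges linearly* if there are $c>0$ and $\varrho<1$ with $\|x^{(m)}-x_*\|\le c\varrho^m\|x^{(0)}-x_*\|$ for all $x^{(0)}$ and $m$. By Lemma 2.1, this implies $z^{(m)}\to z_*$.

Let $A$ be symmetric positive definite. We call a symmetric matrix $C$ *admissible with angle* $\varphi\in[0,\pi/2)$ if there are diagonal matrices $\Lambda\ge0$ and $\Gamma\ge|\Omega-\Lambda|$ such that
$$(A-\Lambda)\Omega^{-1}(A-\Lambda)\preceq4\sin^2\varphi\,A\tag{4.1}$$
and, with $C_1=C+\Omega-A$ and $X=C+C_1-\Gamma$,
$$\begin{pmatrix}2C_1&X-i\tan\varphi\,(\Omega-A)\\X+i\tan\varphi\,(\Omega-A)&2C\end{pmatrix}\succeq0 .\tag{4.2}$$
These conditions do not involve the splittings. Lemma 4.1 below gives explicit admissible matrices.

**Theorem 4.1.** *Let $A$ be symmetric positive definite, $\Omega$ positive diagonal, and $C$ admissible with angle $\varphi$. Suppose that a matrix $M$ and a number $\kappa>0$ satisfy*
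$$\tfrac12(M+M^T)\succeq C+\kappa I,\qquad\eta(M)<\kappa\cos\varphi .$$
*Then the TMSM method converges linearly.*

*Proof.* Write $M=M_s+K$, with $M_s$ symmetric and $K$ skew-symmetric. By (4.2), $C\succeq0$, so $P+\lambda I$ is nonsingular for all $\lambda\ge0$.

*Step 1: an inequality for arbitrary sequences.* For a finitely supported sequence $e$, put
$$d=\Delta e,\qquad w_t=\big(\Omega+M_s+(-1)^tK\big)d_t+G(x_*+e_t).$$
We claim that
$$\langle Yd,w\rangle\ge\kappa\cos\varphi\,\|d\|^2.\tag{4.3}$$
Take $p,v$ as in Lemma 2.3(iii), and let $h=\Delta p$ and $g=\Delta v$. Since $G(x_*+e_t)=2(Ap_t+\Omega v_t)$, $2p=\tilde p-h$ and $2v=\tilde v-g$, we have
$$w=\big(\mathcal EKd+(M_s-C)d\big)+\big(A\tilde p+\Omega\tilde v\big)+\big(C_1h+Cg\big).$$
By Lemma 2.3(i), the first bracket contributes at least $\kappa\cos\varphi\|d\|^2$ to $\langle Yd,w\rangle$.

As $d=h+g$, the second bracket contributes
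$$\sin\varphi\big([p,Ap]+[v,\Omega v]\big)+\langle Yg,(A-\Lambda)\tilde p\rangle+\sin\varphi\,[p,(\Omega+\Lambda)v]+\cos\varphi\,\langle h,(\Omega-\Lambda)\tilde v\rangle .$$
Apply Lemma 2.3(ii) to $\Omega^{1/2}v$ and $\Omega^{-1/2}(A-\Lambda)p$. With (4.1), this gives
$$|\langle Yg,(A-\Lambda)\tilde p\rangle|\le2\sin\varphi\,[v,\Omega v]^{1/2}[p,Ap]^{1/2}.$$
So the first two terms have a nonnegative sum. By Lemma 2.3(iii), the third is nonnegative and the fourth is at least $-\cos\varphi\langle h,\Gamma g\rangle$.

Adding this lower bound to the contribution of the third bracket, we obtain
$$\cos\varphi\Big(\langle h,C_1h\rangle+\langle g,Cg\rangle+\langle h,Xg\rangle+\tan\varphi\,\langle h,(\Omega-A)Hg\rangle\Big).$$
In Fourier variables, the form in parentheses is given by half the matrix (4.2) for $\vartheta>0$ and by half its complex conjugate for $\vartheta<0$. It is therefore nonnegative, and (4.3) follows. Since $Y$ is an isometry,
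$$\kappa\cos\varphi\,\|d\|\le\|w\|.\tag{4.4}$$

*Step 2: coercivity.* Decompose a single vector $e=p+v$ in the same way. Then $p_iv_i\ge0$ for every $i$, and (4.1) yields
$$\begin{aligned}
\tfrac12e^TG(x_*+e)&=p^TAp+v^T\Omega v+v^T(A-\Lambda)p+v^T(\Omega+\Lambda)p\\
&\ge(1-\sin\varphi)(p^TAp+v^T\Omega v)\ge c_0\|e\|^2
\end{aligned}\tag{4.5}$$
for some $c_0>0$.

*Step 3: continuation.* Define $\Psi_\lambda$ by
$$x_*+\Psi_\lambda(e)=\begin{cases}(1+\lambda)\Phi_M(x_*+e)-\lambda\Phi(x_*+e),&-1\le\lambda\le0,\\ \Phi_{M+\lambda I}(x_*+e),&0\le\lambda\le b.\end{cases}$$
By (4.5),
$$\|e-(P+bI)^{-1}G(x_*+e)\|^2\le\big(1-4c_0/b+O(b^{-2})\big)\|e\|^2$$
uniformly in $e$, and the same holds for $P^T$. Fix $b$ so large that both factors are less than 1. Then all orbits of $\Psi_b$ tend to zero. Condition (2.1) holds because $G$ is Lipschitz, $G(x_*)=0$, and $(P+\lambda I)^{-1}$ is smooth on $[0,b]$.

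It remains to verify (2.2). Fix $\lambda$, and replace $M$ by $M+\lambda I$ if $\lambda>0$. Inequality (4.4) remains valid. Let $e_0,e_2,\dots,e_{2N}$ be consecutive points of an orbit of $\Psi_\lambda$. For $0\le m<N$ put
$$e_{2m+1}=e_{2m}-P^{-1}G(x_*+e_{2m}),$$
and put $e_t=0$ outside $[0,2N]$. With $\eta$ the defect in the statement,
$$w_{2m}=0,\qquad\|w_{2m+1}\|\le\eta\|d_{2m}\|\qquad(0\le m<N).$$
The only other terms that can be nonzero are $w_{-1}$ and $w_{2N}$. Hence (4.4) gives
$$(\kappa\cos\varphi-\eta)\|d\|\le c\,(\|e_0\|+\|e_{2N}\|),$$
with $c$ independent of $\lambda$, $N$ and the orbit. By (4.5), $2c_0\|e_{2m}\|\le\|Pd_{2m}\|$ for $m<N$. This proves (2.2). Lemma 2.2 at $\lambda=-1$ completes the proof. □

For $0<\rho<1$, define
$$s_1=\sin\big(\tfrac12\arcsin\rho\big)=\frac{\rho}{\sqrt{1+\rho}+\sqrt{1-\rho}}=\frac1{\alpha_*(\rho)},\qquad s_\theta=\frac\rho{\sqrt2}\quad(\theta>1).$$

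**Lemma 4.1.** *Let $A=I-B$ be symmetric with $\rho(B)\le\rho<1$, and let $\Omega=\theta I$ with $\theta\ge1$. Then $C=s_\theta I-B/2$ is admissible with an angle $\varphi<\pi/4$.*

*Proof.* Put $s=s_1$ and $\Theta=\theta-1$. Then $\rho^2=4s^2(1-s^2)$, $s^2\le\rho^2/2$ and $s_\theta\ge s>\rho/2$. Choose
$$\sin\varphi=s/\sqrt\theta,\qquad\Lambda=(1-2s^2)I,\qquad\Gamma=(2s_\theta+\Theta)I .$$
We have $\Gamma\ge|\Omega-\Lambda|$ and $X=0$. Condition (4.1) follows from $(A-\Lambda)^2-4s^2A=B^2-\rho^2I$.

The diagonal blocks in (4.2) are positive definite. After diagonalizing $B$, it therefore suffices to show that
$$(2s_\theta+2\Theta+b)(2s_\theta-b)\ge\frac{s^2}{\theta-s^2}(\Theta+b)^2\qquad(|b|\le\rho).$$
For $\theta=1$ this is $b^2\le4s^2(1-s^2)$. For $\theta>1$ the left side is at least $\rho^2+2(\sqrt2-1)\rho\Theta\ge\rho^2(1+\Theta/2)$. The right side is at most $\rho^2(1+\Theta)^2/(1+2\Theta)$, which does not exceed $\rho^2(1+\Theta/2)$. □

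**Theorem 4.2.** *Let $A=I-B$ be symmetric with $\rho(B)\le\rho$, where $0<\rho<1$, and let $\Omega=\theta I$ with $\theta\ge1$. The SMSMAOR method converges linearly in each of the following cases.*

(i) *The sweeps are full and $\alpha s_\theta+\frac12|\alpha-\beta|\rho<1$. In particular, SMSMSOR with full sweeps converges for $\alpha<\alpha_*(\rho)$ if $\theta=1$, and for $\alpha<\sqrt2/\rho$ if $\theta>1$.*

(ii) *The multisplittings are compatible and have overlap $j$, $\beta\le\alpha$, $\sigma:=\beta\||L|\|/(1+\alpha\theta)<1$, and*
$$\alpha s_\theta+\tfrac12(\alpha-\beta)\rho+\sqrt2\,\alpha\eta_j<1,\qquad\eta_j=\big(\theta-1+|1-\mu|+2\bar\rho\big)\frac{(1+\sigma)(j+2)\sigma^{j+1}}{(1-\sigma)^2}.$$

(iii) *The multisplittings are of block type and*
$$\alpha s_\theta+\tfrac12\|\alpha B-\beta B_{\rm in}\|+\frac{2\sqrt2\,\alpha\beta}{1+\alpha\theta}\big\||B_{\rm out}||L_{\rm in}|\big\|<1 .$$

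*Proof.* Take $M=\mu I-\tau L_0$, where $L_0=L$ in (i) and (ii), and $L_0=L_{\rm in}$ in (iii). By Theorem 4.1 and Lemma 4.1, it suffices that
$$\kappa:=\mu-s_\theta-\tfrac12\|B-\tau(L_0+L_0^T)\|>\sqrt2\,\eta(M).$$
In case (i) we have $\eta(M)=0$. For the other cases put $r=1/(\theta+\mu)$.

(ii) Let $\Pi_k$ be the coordinate projection onto the indices at distance greater than $j$ from the support of $E_k$. Put $F=r\tau|L|$ and $W=(\theta-1+|1-\mu|)I+2|B|$, so that $\|F\|=\sigma$. Compatibility and overlap give
$$|Q_k'|\le r\sum_{a\ge0}F^a,\qquad|Q_k''|,\ |P^{-T}|\le r\sum_{a\ge0}(F^T)^a,$$
$$r|M-M_k'|\le\Pi_kF,\qquad r|M^T-M_k''|\le\Pi_kF^T .$$
Since $\tau\le1$, both $|N_k''|+|\Omega-A|$ and $|M-A|+|\Omega-A|$ are at most $W$.

A product of at most $j$ factors from $\{F,F^T,W\}$ vanishes when placed between $E_k$ and $\Pi_k$. We discard these terms from $Z_M$, and then use $\Pi_k\le I$ and $\sum_kE_k=I$. This gives
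$$Z_M\le r\sum_{a+b\ge j}(F^T)^aWF^{b+1}+r\sum_{a>j,\ b\ge0}(F^T)^{a+b+1}W .$$
Consequently
$$\|Z_M\|\le r\|W\|\frac{(j+1)\sigma^{j+1}+\sigma^{j+2}}{(1-\sigma)^2}.$$
As $\|P\|\le(1+\sigma)/r$, Lemma 3.1 shows that $\eta(M)\le\eta_j$.

(iii) Use the notation (3.1), and put $y_J=x-rG(x)=y-r\tau L_{\rm in}\delta$. The matrix $P$ commutes with each $E_k$. Also $E_k(\Omega+M_k')=E_kP$ and $E_k(\Omega+M_k'')=E_kP^T$. It follows that $y_k=E_ky+(I-E_k)y_J$ and
$$P^T(\Phi(x)-\Phi_M(x))=-\sum_kE_k\big(G(y_k)-G(y)\big)=2B_{\rm out}\big((y_J)_+-y_+\big).$$
Thus $\eta(M)\le2r\tau\||B_{\rm out}||L_{\rm in}|\|$, where $r\tau=\beta/(1+\alpha\theta)$. □

**Corollary 4.1.** *Let $0<\rho<1$ and $0<\alpha<\alpha_*(\rho)$. There is an integer $j$, depending only on $\alpha$ and $\rho$, such that SMSMSOR with $\Omega=D$ converges linearly for every symmetric $H_+$-matrix with $\bar\rho\le\rho$ and all compatible multisplittings with overlap $j$.*

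*Proof.* In Theorem 4.2(ii) we have $\sigma\le\alpha\rho/(1+\alpha)<1$. Hence $\eta_j\to0$ uniformly over these matrices. □

We next show that $\alpha_*(\rho)$ is the exact threshold in Theorem 4.2(i).

**Theorem 4.3.** *Let $0<\rho<1$ and $\alpha>\alpha_*(\rho)$. There are a real symmetric matrix $A=I-B$ with unit diagonal and $\rho(B)\le\rho$, a vector $q$ and an initial vector, such that SMSMSOR with $\Omega=I$ and full sweeps gives $z^{(m)}\not\to z_*$.*

*Proof.* Suppose that $x_*$ has no zero entry, and let $S$ be the coordinate projection onto its positive entries. Near $x_*$, the errors after successive half-steps satisfy
$$\big((1+\mu)I-L_t\big)\Delta e_t+2\big(I-(L+L^*)S\big)e_t=0,\tag{4.6}$$
where $L_t=L$ for even $t$ and $L_t=L^*$ for odd $t$. We construct a bounded, nondecaying solution, first over $\mathbb C$. With
$$B=L+L^*,\quad K=(L^*-L)/2,\quad J=I-BS,\quad R=\mu I-B/2+BS,$$
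equation (4.6) becomes
$$\big(R+(-1)^tK\big)\Delta e_t+J\tilde e_t=0.\tag{4.7}$$

*Step 1: a solution without triangularity.* Choose $\psi\in(0,\pi/4)$ such that $s=\sin\psi>\mu$ and $\rho'=\sin2\psi<\rho$, and put $c=\cos\psi$. For $\zeta\in\mathbb C$ let
$$F(\zeta)=\begin{pmatrix}\operatorname{Re}\zeta&-\operatorname{Im}\zeta\\-\operatorname{Im}\zeta&-\operatorname{Re}\zeta\end{pmatrix},\qquad\|F(\zeta)\|=|\zeta| .$$
We shall choose two such matrices $B_1,B_2$, and form $J_1,R_1,J_2,R_2$ from them with $S_0=\operatorname{diag}(1,0)$.

Take $B_1=F\big(2s^2-2is\sqrt{1-2s^2}\big)$ and $u=\big((1-2s^2)^{-1/2},-ie^{i\psi}\big)^T$. Then $\|B_1\|=\rho'$ and
$$u^*J_1u=2-2ise^{-i\psi}=2ce^{-i\psi}.$$
For small $\nu>0$ put
$$a=u^*(J_1+i\nu R_1)u,\qquad b=-i\mu s\,\frac{\bar a}{|a|},\qquad\zeta=\frac{2(b-\mu-i\nu)}{1-i\nu}.$$
As $\nu\to0$, we have $b\to\mu s(s-ic)$ and $|\zeta|\to2\mu c<\rho'$. Fix $\nu$ with $a\ne0$ and $|\zeta|<\rho'$, and let $B_2=F(\zeta)$.

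For $v_0=(1,i)^T/\sqrt2$ we have $v_0^*B_2v_0=0$ and $v_0^*B_2S_0v_0=\zeta/2$. Hence $v_0^*(R_2+i\nu J_2)v_0=b$, and a positive multiple $v$ of $v_0$ satisfies $v^*(R_2+i\nu J_2)v=-i\nu\bar a$. The vectors
$$f=(i\nu)^{-1}(R_2+i\nu J_2)v,\qquad g=-(J_1+i\nu R_1)u$$
then satisfy $v^*f=g^*u=-\bar a$. Therefore the matrix
$$Z=\frac{fu^*}{\|u\|^2}+\frac{vg^*}{\|v\|^2}-\frac{(v^*f)\,vu^*}{\|u\|^2\|v\|^2}$$
has $Zu=f$ and $Z^*v=g$. Let $w=(1+i\nu)/(1-i\nu)$, so that $|w|=1$ and $w-1=i\nu(w+1)$. Substitution shows that (4.7) holds for
$$B=\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix},\quad S=\begin{pmatrix}S_0&0\\0&S_0\end{pmatrix},\quad K=\begin{pmatrix}0&-Z^*\\Z&0\end{pmatrix},\quad e_t=\begin{pmatrix}w^tu\\(-w)^tv\end{pmatrix}.$$

Replace these by $\left(\begin{smallmatrix}0&B\\B&0\end{smallmatrix}\right)$, $\operatorname{diag}(S,S)$, $\operatorname{diag}(K,K)$ and $(e_t;e_t)$, keeping the names. Now $B$ has zero diagonal, $\|B\|\le\rho'$, and (4.6) holds with $L$ equal to $B/2-K$. Moreover, $e_{t+2}=w^2e_t$, and no entry of $e_t$ or $\Delta e_t$ is zero.

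*Step 2: a triangular approximation.* Let $T$ be the $N\times N$ matrix with entries $1/(j-k)$ for $j>k$ and zeros elsewhere. Hilbert's inequality gives $\|T-T^T\|\le\pi$. For $\xi=N^{-1/2}(1,\dots,1)^T$ we have $(T\xi)_j=N^{-1/2}(\log j+O(1))$. Since $N^{-1}\sum_j\log^2(j/N)\le2$, it follows that $\|T\xi-(\log N)\xi\|=O(1)$. So $V=T/(\xi^TT\xi)$ satisfies
$$\xi^TV\xi=1,\qquad\|V-V^T\|+\|V\xi-\xi\|+\|V^T\xi-\xi\|\to0\quad(N\to\infty).$$

Let $B_{\rm low}$ be the strictly lower triangular part of $B$. The matrix $W=B/2-K-B_{\rm low}$ is skew-Hermitian. Hence
$$\widehat L=I\otimes B_{\rm low}+V\otimes W$$
is strictly lower triangular, and $\widehat L+\widehat L^*=I\otimes B+(V-V^T)\otimes W$ has norm at most $\rho'+o(1)$.

*Step 3: removal of the residual.* For $t=0,1$, the left side of (4.6) is $(1+\mu)\Delta e_t+2e_t-La_t-L^*b_t$, where
$$a_0=\Delta e_0+2Se_0,\quad a_1=2Se_1,\qquad b_0=2Se_0,\quad b_1=\Delta e_1+2Se_1 .$$
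Applying $I-S$ shows that $a_0,a_1$ are linearly independent, and so are $b_0,b_1$. For the data $\widehat L$, $I\otimes S$ and $\xi\otimes e_t$, the left side of (4.6) equals
$$r_t=-(V\xi-\xi)\otimes Wa_t-(V^T\xi-\xi)\otimes W^*b_t .$$
These two vectors tend to zero in norm and are orthogonal to $\xi\otimes\mathbb C^8$.

Define $X_1(\xi\otimes a_t)=r_t$ and $X_2(\xi\otimes b_t)=r_t$ for $t=0,1$, each map being zero on the orthogonal complement of its two prescribed vectors. Then $X=X_1+X_2^*$ has norm $o(1)$. The orthogonality just noted gives $X(\xi\otimes a_t)=X^*(\xi\otimes b_t)=r_t$. Thus (4.6) holds exactly for
$$L=\begin{pmatrix}\widehat L&0\\X&\widehat L\end{pmatrix},$$
the projection $I_{2N}\otimes S$, and the sequence $(\xi\otimes e_t;\xi\otimes e_t)$. It holds first for $t=0,1$, and then for all $t$ because $e_{t+2}=w^2e_t$. This $L$ is strictly lower triangular, and $\|L+L^*\|\le\rho$ for large $N$.

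*Step 4: the real problem.* Identify $\mathbb C$ with $\mathbb R^2$ in every coordinate. We obtain a real strictly lower triangular $L$, a coordinate projection $S$, and a bounded real solution $e_t$ of (4.6) for which $\|Se_{2m}\|$ is a positive constant.

Put $A=I-L-L^T$ and $x_*=(2S-I)(1,\dots,1)^T$, and choose $q$ so that $G(x_*)=0$. For small $\varepsilon>0$, all vectors $x_*+\varepsilon e_t$ have the signs of $x_*$. They are therefore the half-step iterates of the method, and $\|z^{(m)}-z_*\|=2\varepsilon\|Se_{2m}\|/\gamma$ does not tend to zero. □

Without symmetry or overlap, the alternation of the sweeps still enlarges the range of $\beta$.

**Theorem 4.4.** *Let $A$ be an $H_+$-matrix, $\Omega\ge D$ a diagonal matrix, and the triangular multisplittings compatible. The SMSMAOR method converges linearly if*
$$\alpha\bar\rho<1,\qquad\beta\bar\rho\,\big(1+\max\{1,\alpha\}\bar\rho\big)<2\min\{1,\alpha\}.$$

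*Proof.* Put $a=\min\{1,\mu\}$, $\bar\tau=\max\{1,\tau\}$ and $W=\Omega-I+|1-\mu|I\ge0$, so that $\Omega+\mu I=W+2aI$. Let $\lambda\ge1$ solve $2\lambda^2=\bar\tau(\lambda+1)$. Since $2\lambda^2/(\lambda+1)$ increases with $\lambda$, the hypotheses say that $\lambda\bar\rho<a$. Hence there are $v>0$ and $\vartheta\in(0,1)$ with $\lambda|B|v\le\vartheta av$.

For $y,u\ge0$ define, with entrywise maxima,
$$f(y,u)=|L|\max\{\bar\tau(y+u),2u\}+2|U|u,\qquad g(y,u)=2|L|y+|U|\max\{\bar\tau(y+u),2y\}.$$
Let $e,e',e''$ be the absolute errors on one processor before, between and after its sweeps. The forward sweep gives
$$(W+2aI)e'\le We+\tau|L_k'|e'+(1+|1-\tau|)|L_k'|e+2|B-L_k'|e,$$
and the backward sweep gives the analogous inequality. By compatibility,
$$(W+2aI)e'\le We+f(e',e),\qquad(W+2aI)e''\le We'+g(e',e'').\tag{4.8}$$

On the compact convex set $\mathcal K=\{(y,u):0\le y,u\le\lambda v,\ y+u\le(\lambda+1)v\}$ we have
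$$f,\ g\le2\vartheta a\lambda v,\qquad f+g\le2\vartheta a(\lambda+1)v .$$
Therefore the continuous map $(y,u)\mapsto(\hat y,\hat u)$ defined by
$$(W+2aI)\hat y=Wu+f+2a(1-\vartheta)v,\qquad(W+2aI)\hat u=Wy+g+2a(1-\vartheta)v$$
sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $(y,u)$, and $y,u>0$.

Suppose that $e\le u$. Induction over increasing indices in (4.8) gives $e'\le y$. Induction over decreasing indices then gives
$$e''\le u-2a(1-\vartheta)(W+2aI)^{-1}v\le\varrho u,$$
with $\varrho<1$ independent of the processor. Averaging with the $E_k$ preserves this bound. Since (4.8) is positively homogeneous, each iteration reduces the error by the factor $\varrho$ in the maximum norm weighted by $u$. □

## 5. Examples

All examples use SMSMSOR with $\Omega=D$.

**Example 5.1.** In [15, Example 5.1], $A$ is block upper triangular with $n_o$ diagonal blocks $\operatorname{tridiag}(-1,4,-1)$ of order $n_o\ge512$. The multisplittings are of block type, and each processor owns whole diagonal blocks. The theorem of [15] requires $\alpha<2/\cos(\pi/(n_o+1))<2.001$, whereas the optimal parameters reported there lie between $2.2$ and $2.9$.

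All splitting matrices are block upper triangular. If the later blocks of the iterate are exact, they stay exact, and the current block undergoes full sweeps for a symmetric matrix with $\rho<1/2$. For $\alpha<\alpha_*(1/2)$, Theorem 4.2(i) shows that a fixed number $N$ of iterations halves its error. By Lipschitz continuity of $\Phi^N$, inexact later blocks add at most a constant multiple of their own error. Induction from the last block proves convergence for
$$0<\alpha<\alpha_*(1/2)=\sqrt6+\sqrt2\approx3.86 .$$
This covers every parameter in [15, Table 5.2].

**Example 5.2.** For the five-point Laplacian on a square grid in natural order, the bound $1/\bar\rho$ tends to 1 as the mesh is refined. Here $s_1<1/\sqrt2$ and $\||L|\|\le1/2$. The following values are admissible for every mesh and every number of processors.

- With full sweeps, any $\alpha\le\sqrt2$.
- With compatible multisplittings of overlap 5, $\alpha=4/3$. Indeed, $\sigma\le2/7$ and $\eta_5<0.022$.
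- With nonoverlapping strips of at least three grid lines, $\alpha=1.04$. Indeed, $\|B_{\rm out}\|\le1/4$ and $\||B_{\rm out}||L_{\rm in}|\|\le\sqrt2/16$.

**Example 5.3.** Let $A=\left(\begin{smallmatrix}1&-\rho\\-\rho&1\end{smallmatrix}\right)$, $x_*>0$ and $d=\varepsilon(1,-1)^T$ with $\varepsilon$ small. If $L_k'=U_k''=0$ and $\alpha=1/\rho$, each sweep reverses the error $d$. So some condition on the multisplittings is necessary in order to pass $1/\rho$.

With full sweeps and $\alpha=2/\rho$, the matrix $P=(1+\mu)I-L$ satisfies $(P+P^T-2A)d=0$. Starting from the error $-\frac12A^{-1}Pd$, the two increments are $d$ and $-d$, and the method stalls.

## 6. Concluding Remarks

(1) For symmetric matrices with $\rho(D^{-1}B)\le\rho<1$, $\Omega=D$ and full sweeps, the worst-case relaxation threshold of SMSMSOR is exactly $\alpha_*(\rho)$. The endpoint $\alpha=\alpha_*(\rho)$ is not decided here. The conditions for parallel multisplittings and for $\Omega\ne D$ are only claimed to be sufficient.

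(2) The matrices in Theorem 4.3 need not be $H_+$-matrices. For symmetric $H_+$-matrices with $\bar\rho\le\rho$, Theorem 4.2 and Example 5.3 place the corresponding threshold between $\alpha_*(\rho)$ and $2/\rho$. We have not determined its exact value.
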